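# Rigidity of the Support Condition for Typical Norms and in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge3$. For a typical norm on $\mathbb R^n$, in the sense of Baire category, we describe all compact connected sets that satisfy the support condition with respect to the ball of radius $r$, that is, have reach at least $r$. They are exactly the compact convex sets with finitely many disjoint holes, each hole being the open $r$-neighbourhood of a compact convex set. In particular, no curved arc and no torus has positive reach. Norms with this property can have modulus of convexity above any prescribed function $o(\varepsilon^2)$ near zero, but cannot have a modulus of the second order. We also describe the compact sets of positive reach in $L_p[0,1]$, $1<p<\infty$; for $p>2$ the connected ones are convex. For these typical norms, and in $L_p$ with $p>2$, we determine the compact connected sets whose sum with some ball admits a continuous splitting.

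*Keywords:* Support condition, positive reach, proximal regularity, typical norm, modulus of nonconvexity, splitting problem

*2020 Mathematics Subject Classification:* 41A65, 52A21, 46B20, 49J52

## 1. Introduction

Ivanov [9] proved uniform continuity and selection theorems for the intersection of a uniformly convex set with a nonconvex set satisfying the *support condition*. Balashov and Repovš [2] had obtained related results by means of the modulus of nonconvexity, whose use requires a modulus of convexity of the second order. The reason given in [9, Sections 1 and 8] for preferring the support condition is that it remains effective in every uniformly convex space.

Which sets, then, satisfy the support condition when the modulus of convexity is not of the second order? Convex sets do, and so does the complement of an open ball. One would expect many more examples. In Euclidean space this is Federer's class of sets of positive reach [6], which contains all compact $C^2$ submanifolds. Its theory has been extended to Hilbert spaces [5], to uniformly convex spaces [1], [3], and to finite-dimensional norms of class $C^2$ with positive curvature [8]. In the plane, the two-sided ball condition for an arbitrary norm is a basic tool in the study of anisotropic curvature flow [4].

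We show that this expectation fails from dimension three on. For a typical norm, every compact connected set of positive reach is a convex set with convex holes. If its complement is also connected, it is convex. Thus the classical conclusion that a Chebyshev set in a smooth finite-dimensional space is convex (see [16]) follows here from uniqueness of nearest points in an *arbitrarily thin* neighbourhood of the set. No lower bound $o(\varepsilon^2)$ on the modulus of convexity excludes this behaviour. In $L_p[0,1]$, $p>2$, even holes are impossible for compact connected sets.

The finite-dimensional proof uses small, almost flat pieces of the unit sphere, around which the sphere looks like a truncated paraboloid. Differentiation of measures on these pieces shows that a blow-up of a parallel hypersurface has constant principal curvatures outside the flat piece. The flat piece forces these curvatures to be equal. Hence almost no height function has a saddle point, and the hypersurface is convex.

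Typical convex bodies are smooth and strictly convex [11], and their curvature vanishes almost everywhere [17]. Santilli [15] showed that the Euclidean inner parallel sets of a typical convex body are nowhere $C^1$. There the norm is fixed and the set is typical, whereas here one norm has to control all compact sets at once. We know of no earlier result of the latter kind. Our last topological step is Kuiper's argument from the theory of tight immersions [13]. The oscillating sequences used in $L_p$ come from the theory of types [12], and the degree argument for the splitting problem is a variant of the fixed point method for suns [16].

Section 2 contains the definitions and Section 3 the main results. The norms are constructed in Section 4. Section 5 excludes saddle points, and Section 6 completes the finite-dimensional proofs. Sections 7 and 8 treat $L_p$ and the splitting problem.

## 2. The support condition

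Let $E$ be a real uniformly convex Banach space. We write $\mathfrak B_r$ for the closed ball of radius $r$ about the origin, $\mathfrak B=\mathfrak B_1$, and $S$ for the unit sphere. The set $A\subset E$ is always nonempty, and $\varrho(x)$ is the distance from $x$ to $A$. The moduli of convexity of $E$ and of nonconvexity of $A$ are
$$\delta_E(\varepsilon)=\inf\{1-\|\tfrac{x+y}2\| : x,y\in S,\ \|x-y\|=\varepsilon\},$$
$$\gamma_A(\varepsilon)=\sup\{\varrho(\tfrac{a+a'}2): a,a'\in A,\ \|a-a'\|\le\varepsilon\}.$$

**Definition 2.1** ([9]). A closed set $A$ satisfies the *support condition* with respect to a convex body $C$, written $A\in\mathcal S(C)$, if for all $a\in A$, $c\in C$, $t\in(0,1)$,
$$(A-a)\cap t(\operatorname{int}C-c)=\emptyset\quad\Longrightarrow\quad (A-a)\cap(\operatorname{int}C-c)=\emptyset .$$
We say that $A$ has *positive reach* if $A\in\mathcal S(\mathfrak B_r)$ for some $r>0$.

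**Proposition 2.2** ([9, Lemma 3.7 and Proposition 3.12]). *For compact $A$ the following are equivalent:*

(i) $A\in\mathcal S(\mathfrak B_r)$;

(ii) *every $x$ with $\varrho(x)<r$ has a unique nearest point $P(x)\in A$;*

(iii) *if $0<\varrho(x)<r$ and $a\in A$ is nearest to $x$, then $\varrho\big(a+r(x-a)/\varrho(x)\big)=r$.*

The map $P$ is then continuous by compactness.

**Definition 2.3.** An *$r$-perforated convex set* is a set
$$A=K_0\setminus\bigcup_{i=1}^m(K_i+\operatorname{int}\mathfrak B_r),\qquad m\ge0,$$
where $K_0,\dots,K_m$ are nonempty compact convex sets, and the *holes* $K_i+\operatorname{int}\mathfrak B_r$ are pairwise disjoint subsets of $K_0$.

**Lemma 2.4.** *Every $r$-perforated convex set belongs to $\mathcal S(\mathfrak B_r)$.*

*Proof.* We check (iii). If $x\notin K_0$, its nearest point in $K_0$ belongs to $A$, and (iii) follows from the convexity of $K_0$. Let $x$ lie in the $i$-th hole. A nearest point $a$ lies on the boundary of this hole, so $\|a-y\|=r$ for some $y\in K_i$. A supporting hyperplane of the hole at $a$ supports both $x+\mathfrak B_{\varrho(x)}$ and $y+\mathfrak B_r$. By strict convexity, $y=a+r(x-a)/\varrho(x)$. Clearly $\varrho(y)=r$. □

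The next fact is contained in [2].

**Lemma 2.5.** *If $\delta_E(\varepsilon)\ge c\varepsilon^2$ with $c>0$, then every compact set with $\gamma_A(\varepsilon)=O(\varepsilon^2)$ has positive reach.*

*Proof.* Let $\gamma_A(\varepsilon)\le K\varepsilon^2$ for all $\varepsilon$. If $x$ has two nearest points at mutual distance $\varepsilon>0$, their midpoint gives $\varrho(x)\le\varrho(x)-c\varepsilon^2/\varrho(x)+K\varepsilon^2$. Hence $\varrho(x)\ge c/K$. □

## 3. Main results

The norms on $\mathbb R^n$, with uniform convergence on bounded sets, form a locally compact space. A property is *typical* if it holds outside a set of the first category. Call a norm on $\mathbb R^n$ *rigid* if it is smooth and strictly convex and, for every $r>0$, the compact connected members of $\mathcal S(\mathfrak B_r)$ are exactly the compact connected $r$-perforated convex sets.

**Theorem 3.1.** *For $n\ge3$, a typical norm on $\mathbb R^n$ is rigid.*

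In particular, for such a norm a compact connected set of positive reach with connected complement is convex. A compact connected topological submanifold without boundary, of positive dimension and positive reach, is the boundary of a convex body. Indeed, it must have a hole, so it contains $\partial K_0$, and invariance of domain applies.

**Theorem 3.2.** *Let $n\ge3$ and $\omega(\varepsilon)=o(\varepsilon^2)$ as $\varepsilon\to0$. Arbitrarily close to the Euclidean norm on $\mathbb R^n$ there are rigid norms with $\delta_E(\varepsilon)\ge\omega(\varepsilon)$ for all small $\varepsilon$. No norm with $\delta_E(\varepsilon)\ge c\varepsilon^2$, $c>0$, is rigid.*

**Theorem 3.3.** *Let $A$ be a compact subset of $L_p[0,1]$.*

(i) *If $1<p\le2$, then $A$ has positive reach if and only if $\gamma_A(\varepsilon)=O(\varepsilon^2)$.*

(ii) *If $2<p<\infty$, then $A$ has positive reach if and only if it is a finite union of pairwise disjoint compact convex sets.*

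So for $p>2$, functions with several best approximations occur arbitrarily close to every compact connected nonconvex family of approximants.

Following [14], we say that $A+B$ *splits* if there is a continuous map $a:A+B\to A$ with $x-a(x)\in B$ for all $x$.

**Theorem 3.4.** *Let $A$ be a compact connected subset of a uniformly convex space $E$. Then $A+\mathfrak B_r$ splits for some $r>0$ if and only if $A$ has positive reach. For a rigid norm on $\mathbb R^n$ this means that $A$ is an $s$-perforated convex set for some $s>0$. In $L_p[0,1]$, $2<p<\infty$, it means that $A$ is convex.*

**Remark 3.5.** No smooth strictly convex norm on the plane is rigid, since a short closed arc $A$ of its unit circle has positive reach. To see this, let $x$ be close to $A$. A nearest point interior to the arc must be $x/\|x\|$, which is the unique nearest point of the whole circle. Otherwise the nearest point is an endpoint, and only one endpoint can be close to $x$. The preimage of such an arc under a quotient map onto a plane shows that compactness cannot be dropped in Theorem 3.1.

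## 4. Finely truncated norms

In Sections 4–6 we have $E=\mathbb R^n$ and $d=n-1\ge2$. We write $|\cdot|$ for the Euclidean norm, $\sigma$ for $d$-dimensional Hausdorff measure, and $D_R$ for the closed Euclidean ball of radius $R$ about $0$ in $\mathbb R^d$. Our model is
$$\varphi(u)=\max\{|u|^2,1\},\qquad u\in\mathbb R^d .$$

**Definition 4.1.** Let $0<\varepsilon<1/20$. Consider an affine map
$$\Psi(u,s)=z+Lu+hs\,e,$$
where $|e|=1$, $h>0$, and $L:\mathbb R^d\to e^\perp$ is a linear isomorphism whose Euclidean operator norm satisfies $\|L\|<\varepsilon$ and $h\|L^{-1}\|<\varepsilon$. We call $\Psi$ an *$\varepsilon$-chart* if, for $|u|,|s|\le1/\varepsilon$,
$$s\ge\varphi(u)+\varepsilon\ \Rightarrow\ \|\Psi(u,s)\|<1,\qquad s\le\varphi(u)-\varepsilon\ \Rightarrow\ \|\Psi(u,s)\|>1. \tag{1}$$
The set $G=S\cap\Psi(D_3\times[0,10])$ is an *$\varepsilon$-cell*. The norm is *finely truncated* if, for every $\varepsilon$, finite disjoint families of $\varepsilon$-cells cover fractions of the area of $S$ arbitrarily close to $1$.

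We call $u$ the horizontal and $s$ the vertical coordinate. In a chart, $S$ is the graph of a convex function $f$ with $|f-\varphi|<\varepsilon$, and $G$ is the part of this graph over $D_3$. Note that $\operatorname{diam}G\le7\varepsilon$. A graph with bounded slope in these coordinates has area
$$(1+O(\varepsilon))\,|\det L|\,\operatorname{vol}(\text{horizontal projection}). \tag{2}$$

Let $\omega\ge0$ be continuous on $[0,2]$, with $\omega(t)=o(t^2)$. Let $\mathcal G_\omega$ consist of the smooth norms $N$ for which $N^2-c|\cdot|^2$ is convex for some $c>0$ and
$$N\big(\tfrac{x+y}2\big)<1-\omega(N(x-y))\qquad\text{whenever } N(x)=N(y)=1,\ x\ne y. \tag{3}$$
Let $\mathcal X_\omega$ be its closure in the space of norms. It is a Baire space, and $\mathcal X_0$ is the whole space of norms.

**Proposition 4.2.** *A typical element of $\mathcal X_\omega$ is smooth, strictly convex and finely truncated.*

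*Proof.* The smooth strictly convex norms form a $G_\delta$ set [11] containing $\mathcal G_\omega$.

Let $m_\varepsilon(N)$ be the supremum of the fractions of the sphere covered by finite disjoint families of $\varepsilon$-cells. Condition (1) is open in the norm. Disjointness of cells persists under small perturbations, and their areas vary continuously. So $m_\varepsilon$ is lower semicontinuous. It suffices to show that its supremum $m$ over any nonempty open set $\mathcal O\subset\mathcal X_\omega$ equals $1$.

Suppose $m<1$, and fix a small $\tau>0$. Choose $N\in\mathcal G_\omega\cap\mathcal O$ and a family of "old" cells covering a fraction in $(m-\tau,m]$. There is an open set $O\subset S$, at positive distance from the old cells and from $-O$, with $\sigma(O)\ge(1-m)\sigma(S)/3$.

By Alexandrov's theorem, $S$ has a second order expansion at almost every $z\in O$. The quadratic term is positive definite because $N^2-c|\cdot|^2$ is convex. Hence, with $e_z$ the inner normal and a suitable $L_z$, the unit ball in the coordinates
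$$\Psi_{z,\eta}(u,s)=z+\eta L_zu+\eta^2s\,e_z$$
lies in $\{s\ge0\}$ and converges locally to $\{s\ge|u|^2\}$ as $\eta\to0$. For small $\eta$, the map $\Psi_{z,\eta}$ satisfies all requirements of Definition 4.1, with $|u|^2$ in place of $\varphi$.

The caps $S\cap\Psi_{z,\eta}\{s\le1/\varepsilon\}$ shrink regularly to $z$. By Vitali's theorem, we can choose finitely many disjoint caps in $O$, with maps $\Psi_i$ as above and all $\eta\le\eta_0$, of total area at least $\sigma(O)/2$. Two closed half-spaces that meet in $\mathfrak B$ also meet on $S$, since their intersection is convex and unbounded. Therefore the solid caps $\mathfrak B\cap\Psi_i\{s\le1/\varepsilon\}$ and their reflections in the origin are all disjoint.

Remove from $\mathfrak B$ the half-spaces $\Psi_i\{s<1\}$ and their reflections. What remains is the unit ball $\mathfrak B'$ of a norm $N_1$. Put
$$\theta=\varepsilon/2,\qquad N_2^2=(1-\theta)N_1^2+\theta N^2 .$$
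We have $N\le N_2\le N_1$ and $1/N_2\le(1-\theta)/N_1+\theta/N$. So the unit ball of $N_2$ contains $\mathfrak B'$ and is contained in
$$(1-\theta)\mathfrak B'+\theta\mathfrak B\subset\mathfrak B\cap\Psi_i\{s\ge1-\theta\}.$$
Thus every $\Psi_i$ is an $\varepsilon$-chart for $N_2$. The new cells are disjoint. If the numbers $\eta$ were taken small enough, each has at least $\varepsilon^{d/2}$ times the area of its cap. These properties persist when $N_1$ is replaced by a sufficiently close smooth norm, and we make this replacement.

As $\eta_0\to0$, we have $N_2\to N$, while $N_2^2-\theta c|\cdot|^2$ stays convex. Convexity gives $N_2(\frac{x+y}2)\le1-\theta c|x-y|^2/8$ for $N_2$-unit vectors. This proves (3) for $|x-y|\le t_0$, with $t_0>0$ independent of $\eta_0$. For the other pairs, (3) follows by compactness when $\eta_0$ is small.

Hence $N_2\in\mathcal G_\omega\cap\mathcal O$, the old charts remain valid, and the old cells remain disjoint from the new ones. Consequently
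$$m\ge m-\tau+\varepsilon^{d/2}(1-m)/6-o(1),$$
which is false for small $\tau$ and $\eta_0$. □

**Lemma 4.3.** *Let the norm be finely truncated. Let $\mu_1,\dots,\mu_k$ be finite Borel measures on $S$, whose absolutely continuous parts have densities $\theta_1,\dots,\theta_k$. Let $Z\subset S$ be Borel with $\sigma(Z)>0$. Then there are $z_*\in Z$ and $\varepsilon_j$-cells $G_j$, with $\varepsilon_j\to0$, such that for every $i$*
$$\sigma(G_j\setminus Z)=o(\sigma(G_j)),\qquad \sup_{Y\subset G_j\text{ Borel}}|\mu_i(Y)-\theta_i(z_*)\sigma(Y)|=o(\sigma(G_j)). \tag{4}$$

*Proof.* Choose a compact $Z_0\subset Z$ of positive area on which the $\theta_i$ are finite and continuous and the singular parts vanish. Let $\kappa$ be the restriction of $\sigma+\sum\mu_i$ to $S\setminus Z_0$. The $\kappa$-measure of the $7\varepsilon$-neighbourhood of $Z_0$ tends to $0$ with $\varepsilon$.

Take a disjoint family of $\varepsilon$-cells covering all of $S$ except area at most $\sigma(Z_0)/2$. Its members that meet $Z_0$ lie in this neighbourhood and have total area at least $\sigma(Z_0)/2$. So one of them satisfies $\kappa(G)=o(\sigma(G))$ as $\varepsilon\to0$. A subsequence of these cells shrinks to a point $z_*\in Z_0$, and (4) follows. □

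## 5. The normal map of a parallel hypersurface

In this section the norm is smooth, strictly convex and finely truncated, and $A\in\mathcal S(\mathfrak B_r)$ is compact, with $r>2$.

On $\{0<\varrho<r\}$ the function $\varrho$ is $C^1$, its derivative being that of the norm at $x-P(x)$. Thus $\Sigma=\{\varrho=1\}$ is a compact $C^1$ hypersurface. Define
$$\nu:\Sigma\to S,\quad \nu(x)=x-P(x),\qquad\qquad \Phi_t(x)=x+t\nu(x).$$
By Proposition 2.2, for $0\le t\le1$ the map $\Phi_t$ is a homeomorphism of $\Sigma$ onto $\{\varrho=1+t\}$. The tangent hyperplane of this level set at $\Phi_t(x)$ is parallel to that of $S$ at $\nu(x)$. Moreover,
$$\varrho<1\ \text{ on }\ x+(\operatorname{int}\mathfrak B-\nu(x)),\qquad \varrho>1\ \text{ on }\ x-(\operatorname{int}\mathfrak B-\nu(x)). \tag{5}$$
For $z\in S$, let $\xi_z$ be the norming functional of $z$. The critical points of $\xi_z|_\Sigma$ are the points of $\nu^{-1}(z)\cup\nu^{-1}(-z)$.

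**Proposition 5.1.** *For $\sigma$-almost every $z\in S$, the set $\nu^{-1}(z)$ is finite and consists of local extrema of $\xi_z|_\Sigma$.*

The proof rests on the following blow-up.

**Lemma 5.2.** *Let $\Psi_j$ be $\varepsilon_j$-charts, $\varepsilon_j\to0$, with linear parts $\Lambda_j$, convex functions $f_j$ and cells $G_j$. Let $x_j\in\Sigma$ and $\nu(x_j)\in G_j$. After passing to a subsequence, there are $C^1$ functions $g_j$ and continuous $\mathbb R^d$-valued maps $w_j$, defined on balls that exhaust $\mathbb R^d$, with the following properties.*

(i) *The map $X_j(v)=x_j+\Lambda_j(v,g_j(v))$ parametrizes a neighbourhood of $x_j=X_j(0)$ in $\Sigma$, and*
$$\nu(X_j(v))=\Psi_j\big(w_j(v),f_j(w_j(v))\big),\qquad \nabla g_j=\nabla f_j\circ w_j .$$

(ii) *The $w_j$ are uniformly bounded on bounded sets, and $g_j$ converges locally uniformly to a function $g$.*

(iii) *Let $W(v)$ be the set of all limit points of sequences $w_j(v_j)$ with $v_j\to v$. Then*
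$$\varphi(w)-\varphi(w-y)\le g(v+y)-g(v)\le\varphi(w+y)-\varphi(w)\qquad(w\in W(v),\ y\in\mathbb R^d). \tag{6}$$

*Proof.* Put $M_j=\Psi_j^{-1}(\mathfrak B)$ and $\zeta_j=\Psi_j^{-1}(\nu(x_j))$. For $x\in\Sigma$, put $q=\Lambda_j^{-1}(x-x_j)$ and $\zeta=\Psi_j^{-1}(\nu(x))$. In the coordinate $q$, the two sets in (5) become $q\pm(\operatorname{int}M_j-\zeta)$. The first set at $x$ is disjoint from the second set at $x_j$, which means that
$$\tfrac12(\zeta+\zeta_j-q)\notin\operatorname{int}M_j. \tag{7}$$

We first show that $\zeta$ is bounded when $q$ is bounded. Fix a large $b$. By (1) and convexity, for large $j$,
$$M_j\cap\{s\le b\}\subset\{|u|\le\sqrt b+1,\ s\ge0\}.$$
Suppose that $\zeta$ has height at least $b$, and let $\zeta'$ be the point of $[\zeta_j,\zeta]$ at height $b$. The point $\frac12(\zeta_j+\zeta')$ satisfies $|u|\le\sqrt b/2+2$ and $b/2\le s\le b$. By (1), the Euclidean ball of radius $\sqrt b/10$ about it lies in $M_j$. By convexity, so does the ball of radius $\sqrt b/20$ about $\frac12(\zeta_j+\zeta)$. Now (7) gives $|q|\ge\sqrt b/10$, as required.

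So for bounded $q$, the point $\zeta$ lies in a bounded part of the graph of $f_j$. The two sets in (5) then contain the open vertical segments directly above and below $q$, of lengths tending to infinity.

For large $j$, each vertical line over a fixed ball meets both sets attached to $x_j$ at bounded height. It therefore meets $\Sigma$ at bounded height, and by the preceding paragraph it does so only once. This defines $g_j$, with $\varrho<1$ above its graph and $\varrho>1$ below it in any fixed box. The tangent hyperplanes have bounded slopes $\nabla f_j(w_j)$. This gives (i), and (ii) follows from the Arzelà–Ascoli theorem. Finally, (5) is inequality (6) for $f_j,g_j,w_j$, and we pass to the limit. □

The multifunction $W$ has nonempty values and a closed graph, and it is locally bounded. Hence it is upper semicontinuous.

Let $w\in W(v)$ and $w'\in W(v')$, and put $m=(w+w')/2$, $k=(v'-v)/2$. Estimate $g(v+k+\frac{w'-w}2)$ by (6), from above at $v$ and from below at $v'$. This gives
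$$g(v')-g(v)\le2\varphi(m+k)-\varphi(w)-\varphi(w').$$
Adding the symmetric inequality, we obtain
$$\varphi(w)+\varphi(w')\le\varphi(m+k)+\varphi(m-k). \tag{8}$$
Since $|u|^2\le\varphi(u)\le|u|^2+1$, it follows that
$$|w-w'|^2\le|v-v'|^2+4. \tag{9}$$

**Lemma 5.3.** *Almost every fibre of $\nu$ is finite.*

*Proof.* Let $\mu(Y)=\sigma(\nu^{-1}(Y))$, and let $\theta$ be the density of its absolutely continuous part. For every $k$, the set of $z$ with at least $k$ preimages is $\sigma$-compact. Suppose the lemma fails. Then for some $K$ the set of $z$ with infinite fibre and $\theta(z)\le K$ has positive area.

Fix $k>3^dK$. For some $\alpha>0$, the points of this set that have $k$ preimages at mutual distances at least $\alpha$ form a set $Z$ of positive area. Apply Lemma 4.3 to $Z$ and $\mu$. By (4) and (2), there are $z_j\in Z\cap G_j$ whose horizontal coordinates tend to $0$.

Apply Lemma 5.2 at each of the $k$ preimages of $z_j$. In each case (9) gives $w_j(D_1)\subset D_3$ for large $j$, so $\nu$ maps $X_j(D_1)$ into $G_j$. These $k$ pieces of $\Sigma$ are disjoint, because their diameters tend to $0$. By (2),
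$$\mu(G_j)\ge(k3^{-d}-o(1))\,\sigma(G_j).$$
This contradicts (4). □

*Proof of Proposition 5.1.* Let $U',U$ belong to a countable base of $\Sigma$, with $\overline{U'}\subset U$. Let $Z$ be the set of $z$ for which $U\cap\nu^{-1}(z)$ is a single point, this point lies in $U'$, and it is not a local extremum of $\xi_z|_\Sigma$. The points $x$ that are local extrema of $\xi_{\nu(x)}|_\Sigma$ form an $F_\sigma$ set, so $Z$ is Borel. By Lemma 5.3, it suffices to prove that $\sigma(Z)=0$. Suppose otherwise.

*Step 1. A volume identity.* Let $T\subset[0,1/2]$ consist of $d+1$ numbers, including $0$. Apply Lemma 4.3 to $Z$ and the finite measures
$$\mu_t(Y)=\sigma\big(\Phi_t(U\cap\nu^{-1}(Y))\big),\qquad t\in T.$$
Write $\theta_t$ for the resulting constants. Choose $z_j\in Z\cap G_j$ whose horizontal coordinates tend to a point of length $3/2$. Apply Lemma 5.2 at their preimages $x_j\in U'$. For large $j$, the map $X_j$ sends any fixed bounded set into $U$.

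Let $V_j$ be compact subsets of a fixed bounded set, with $w_j(V_j)\subset D_3$. We claim that
$$\operatorname{vol}\big((\mathrm{id}+tw_j)(V_j)\big)=\theta_t\operatorname{vol}(w_j(V_j))+o(1),\qquad t\in T. \tag{10}$$
Put $Y_j=X_j(V_j)$. Each point of $Z$ has only one preimage in $U$, so
$$|\sigma(\Phi_t(Y_j))-\mu_t(\nu(Y_j))|\le\mu_t(G_j\setminus Z).$$
By (4), therefore, $\sigma(\Phi_t(Y_j))=\theta_t\,\sigma(\nu(Y_j))+o(\sigma(G_j))$.

The horizontal projection of $\Phi_t(Y_j)$ is a translate of $(\mathrm{id}+tw_j)(V_j)$. This projection is injective for large $j$. Indeed, the heights on $\Phi_t(Y_j)$ vary boundedly, while $\varrho<1+t$ on a long vertical segment above each of its points. The tangent hyperplanes have bounded slope, so (2) yields (10).

*Step 2. The limit is quadratic outside the flat piece.* Put $\Omega=\{v:W(v)\not\subset D_1\}$. By (8) with $v=v'$, the function $\varphi$ is affine on the segment joining any two points of $W(v)$. So $W$ is single-valued on $\Omega$. By upper semicontinuity, $\Omega$ is open, $W$ is continuous on $\Omega$, and $w_j\to W$ locally uniformly there.

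Since $\varphi=|\cdot|^2$ outside $D_1$, inequality (8) shows that $W$ is locally $1$-Lipschitz on $\Omega$. Inequality (6) shows that $\nabla g=2W$ there. The open set
$$\Omega_1=\{v\in\Omega:|W(v)|<2\}$$
contains $0$.

Let $V\subset\Omega_1$ be a closed ball. From (10) with $t=0$ we get $\operatorname{vol}V\le\theta_0\operatorname{vol}W(V)$. In particular,
$$\theta_0>0,\qquad\operatorname{vol}W(V)>0. \tag{11}$$
Eliminating $\operatorname{vol}(w_j(V))$ from (10) gives
$$\operatorname{vol}\big((\mathrm{id}+tw_j)(V)\big)\to(\theta_t/\theta_0)\operatorname{vol}V .$$
On the other hand, these volumes tend to $\operatorname{vol}((\mathrm{id}+tW)(V))$. The upper bound follows from uniform convergence. The lower bound follows from stability of the Brouwer degree, because $\mathrm{id}+tW$ is bi-Lipschitz on $V$. The area formula now gives
$$\det(I+tDW)=\theta_t/\theta_0\qquad\text{almost everywhere on }\Omega_1,\quad t\in T.$$

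Thus the symmetric matrix $DW=\frac12D^2g$ has the same characteristic polynomial almost everywhere on $\Omega_1$. In particular, $\Delta g$ and the Hilbert–Schmidt norm $|D^2g|$ are constant. By Weyl's lemma $g$ is smooth on $\Omega_1$, and its second derivatives are harmonic. Hence
$$0=\Delta|D^2g|^2=2|D^3g|^2 .$$
So on each component of $\Omega_1$ we have $W(v)=Hv+b$ with $H$ symmetric. By (11), $H$ is invertible. Its determinant is the same for all components.

Such a component is an open subset of the annulus $\{1<|Hv+b|<2\}$. It is also relatively closed, since $W$ has a closed graph. The annulus is connected because $d\ge2$. Therefore the component is the whole annulus.

*Step 3. The flat piece forces $H$ to be scalar.* Fix one component, and put $K=\{v:|Hv+b|\le1\}$. For $v\in\partial K$ we have $Hv+b\in W(v)$, so $\partial K\cap\Omega=\emptyset$.

We claim that $K\cap\Omega=\emptyset$. Otherwise, move along a segment from a point of $K\cap\Omega$ to the first point outside $\Omega$. Along the way $|W|\to1$, so $K$ meets $\Omega_1$. It then contains a whole component of $\Omega_1$. But each component has volume $(2^d-1)\operatorname{vol}K>\operatorname{vol}K$, a contradiction.

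Fix $\eta\in(0,1)$. For large $j$ we have $|w_j|\le1+\eta$ on $K$. By (10) with $t=0$, the part of $K$ where $|w_j|\ge1-\eta$ has volume $O(\eta)+o(1)$. On the rest of $K$, the gradients $\nabla g_j=\nabla f_j(w_j)$ tend uniformly to $0$. They are bounded on all of $K$, so $\nabla g_j\to0$ in $L_1(K)$. Hence $g$ is constant on $K$.

On the annulus, $g(v)=\langle H^{-1}w,w\rangle+\text{const}$, where $w=Hv+b$. By continuity, $\langle H^{-1}w,w\rangle$ is constant for $|w|=1$. Consequently $H=\lambda I$ with $\lambda\ne0$.

*Step 4. The contradiction.* Let $K'=\{v:|Hv+b|\le3/2\}$. On $\partial K'$, the function $g$ exceeds its value on $K$ by the nonzero constant $5/(4\lambda)$, which may have either sign.

Choose $z_j'\in Z\cap G_j$ with horizontal coordinates $u_j\to0$. Then $\nabla f_j(u_j)\to0$. So for large $j$ the function $g_j-\langle\nabla f_j(u_j),\cdot\rangle$ has a local extremum at an interior point $v_j$ of $K'$. There $\nabla f_j(w_j(v_j))=\nabla f_j(u_j)$, and strict convexity gives $w_j(v_j)=u_j$.

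Thus $X_j(v_j)$ is the preimage of $z_j'$ in $U$, and it is a local extremum of $\xi_{z_j'}|_\Sigma$. This contradicts $z_j'\in Z$. □

## 6. Proofs of Theorems 3.1 and 3.2

**Lemma 6.1.** *Let $\Gamma\subset\mathbb R^n$, $n\ge3$, be a compact connected $C^1$ hypersurface without boundary. Suppose that for a dense set of linear functionals $\xi$, the function $\xi|_\Gamma$ has finitely many critical points, all of them local extrema. Then $\Gamma$ is the boundary of a convex body.*

*Proof.* Let $h=\xi|_\Gamma$ for such a $\xi$. Its local extrema are strict. We first show that there is only one local minimum.

Suppose $x_0\ne x_1$ are local minima. Let $c$ be the least level at which they lie in one component $K$ of $\{h\le c\}$; it exists by compactness. The continuum $K$ contains no local minimum of level $c$. So every $y\in K$ has a neighbourhood in which $\{h<c\}$ is connected and dense in $\{h\le c\}$. At a regular point of level $c$ this set is a half-ball. At a maximum it is a punctured ball, which is connected because $d\ge2$.

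The component of $\{h<c\}$ adjacent to $y$ is therefore locally constant along $K$. Hence $x_0$ and $x_1$ are joined by a path in $\{h<c\}$, contrary to the choice of $c$. In the same way there is only one local maximum.

Let $\min h<c<\max h$. Give $\Gamma$ a compatible smooth structure. The flow of a smooth gradient-like field moves any compact subset of $\{h>c\}$, within this set, into a coordinate ball about the maximum. So every such compact subset is contractible in $\{h>c\}$.

Put $Q=\operatorname{conv}\Gamma$, and suppose that $\partial Q\not\subset\Gamma$. Among the proper faces (convex extreme subsets) of $Q$ not contained in $\Gamma$, choose one, $F$, of least dimension. Extreme points of $Q$ belong to $\Gamma$, so $\dim F\ge1$. The relative boundary $\partial F$ lies in $\Gamma$. Take $y\in F\setminus\Gamma$ and $y_0\in\Gamma\setminus F$, and let $\pi$ be the orthogonal projection onto $\operatorname{aff}F$.

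The compact set $Y=(\Gamma\cap\pi^{-1}(y))\cup\{y_0\}$ lies in the convex set $Q\setminus F$. So there are $\xi$ from our dense set and $c$ with $\xi>c$ on $F$ and $\xi<c$ on $Y$. The sphere $\partial F$ is contractible in $\Gamma\cap\{\xi>c\}$. Applying $\pi$, we contract it in $\operatorname{aff}F\setminus\{y\}$, which is impossible.

Thus $\partial Q\subset\Gamma$. Invariance of domain and connectedness give $\Gamma=\partial Q$. □

**Proposition 6.2.** *Every smooth, strictly convex, finely truncated norm on $\mathbb R^n$, $n\ge3$, is rigid.*

*Proof.* By Lemma 2.4, we need only consider a compact connected $A\in\mathcal S(\mathfrak B_r)$. Let $0<t<r/2$. For almost every $z$, Proposition 5.1 applies, after rescaling, to both $z$ and $-z$. By Lemma 6.1, every component of $\{\varrho=t\}$ bounds a convex body $Q$.

The connected set $\{\varrho<t\}=A+\operatorname{int}\mathfrak B_t$ lies on one side of $\partial Q$. Its closure is $\{\varrho\le t\}$, so the other side is a component of $\{\varrho>t\}$. Every component of $\{\varrho>t\}$ arises in this way. Hence the bounded components are convex, and the unbounded one is the exterior of a convex body containing $A$.

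Any path outside $A$ lies in $\{\varrho>t\}$ for small $t$. It follows that the bounded components of $\mathbb R^n\setminus A$ are convex, and that the unbounded component is the complement of $K_0=\operatorname{conv}A$.

Let $O$ be a bounded component. The function $\varrho$ is concave on $O$, so $K=\{x\in O:\varrho(x)\ge r\}$ is compact and convex. Proposition 2.2(iii) gives $O=K+\operatorname{int}\mathfrak B_r$. Each such component contains an open ball of radius $r$, so there are finitely many of them. □

*Proof of Theorem 3.1.* Combine Propositions 4.2 and 6.2, with $\omega=0$. □

*Proof of Theorem 3.2.* Enlarging $\omega$ near $0$ and changing it elsewhere, we may assume that it is continuous, is still $o(\varepsilon^2)$, and satisfies $0\le\omega(\varepsilon)<\varepsilon^2/8$ on $(0,2]$. Then the Euclidean norm belongs to $\mathcal G_\omega$, and every norm in $\mathcal X_\omega$ has $\delta_E\ge\omega$. By Propositions 4.2 and 6.2, rigid norms are dense in $\mathcal X_\omega$.

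If $\delta_E(\varepsilon)\ge c\varepsilon^2$, a Euclidean circle has positive reach by Lemma 2.5. For $n\ge3$ it is not a perforated convex set. □

## 7. The modulus of nonconvexity in $L_p$

Let $E=L_p[0,1]$, $1<p<\infty$. We identify $E$ with the subspace of $F=L_p([0,1]^2)$ consisting of the functions $y(s,\tau)$ that do not depend on $\tau$. The distance $\varrho$ to $A$ is now defined on all of $F$.

**Lemma 7.1.** *Let $A\subset E$ be compact and satisfy the support condition in $E$ with respect to $\mathfrak B_1$. If $y\in F$ and $0<\varrho(y)<1$, then $y$ has a nearest point $a\in A$ such that $\varrho\big(a+(y-a)/\varrho(y)\big)=1$.*

*Proof.* By density and compactness of $A$, it suffices to treat finite sums $y(s,\tau)=\sum_iy_i(s)1_{I_i}(\tau)$, where the intervals $I_i$ partition $[0,1]$. Put $y^k(s)=y(s,\{ks\})$, where $\{ks\}$ is the fractional part. The functions $1_{I_i}(\{ks\})$ tend weak* to the constant $|I_i|$. Hence
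$$\|\alpha y^k-x\|_E\to\|\alpha y-x\|_F,$$
uniformly for $(\alpha,x)$ in compact subsets of $\mathbb R\times E$. In particular $\varrho(y^k)\to\varrho(y)$. Apply Proposition 2.2(iii) to $y^k$, and pass to a convergent subsequence of the nearest points. □

That the modulus of nonconvexity cannot be of order higher than two was observed in [2, Section 2] and proved there for complements of convex bodies. We need the following version.

**Lemma 7.2.** *If $A$ is compact and $\gamma_A(\varepsilon)=O(\varepsilon^\beta)$ for some $\beta>2$, then $A$ is a finite union of pairwise disjoint compact convex sets.*

*Proof.* Let $a,a'\in A$ and $\ell=\|a-a'\|$. Suppose that the maximum $H$ of $\varrho$ on $[a,a']$ is positive. Divide the segment into $N=\lceil\ell/H\rceil\le2\ell/H$ equal parts, and let $h_0,\dots,h_N$ be the values of $\varrho$ at the division points.

Nearest points to the $(i-1)$-th and $(i+1)$-th division points are at most $4H$ apart. Therefore
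$$h_i\le\tfrac12(h_{i-1}+h_{i+1})+\gamma_A(4H).$$
Since $h_0=h_N=0$, the discrete maximum principle gives $h_i\le i(N-i)\gamma_A(4H)$. Also $H\le\max h_i+H/2$. Hence
$$H\le K\ell^2H^{\beta-2},$$
with $K$ independent of $a,a'$.

If $\beta<3$, this improves the exponent $\beta$ to $\beta'=2/(3-\beta)$, and $\beta'-2\ge2(\beta-2)$. After finitely many steps we may assume $\beta\ge3$. The inequality is then impossible for small $\ell$.

So $A$ contains all sufficiently short segments with endpoints in $A$. It therefore has finitely many components, each closed and locally convex. A closed connected locally convex set is convex [10]. □

*Proof of Theorem 3.3.* Sufficiency is clear in (ii). In (i) it follows from Lemma 2.5, since $L_p$ has a modulus of convexity of the second order for $1<p\le2$ [7].

For necessity, rescale so that $A\in\mathcal S(\mathfrak B_1)$. Let $m\pm e\in A$, with $\varepsilon=\|e\|<1/2$ and $h=\varrho(m)>0$. Note that $h\le\varepsilon$.

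(i) Put $\hat e=e/\varepsilon$ and $y=m+\frac h4(2\tau-1)\hat e$. Then $t=\varrho(y)\in[3h/4,5h/4]$. Let $x=a+(y-a)/t$ be the point given by Lemma 7.1. We have
$$\|x-m\|\le1-t+h/4\le1-h/2,\qquad x-m=b+\lambda(2\tau-1)\hat e,$$
where $b\in E$ and $\lambda=h/(4t)\ge1/5$.

The function $q\mapsto\int_0^1|q+\lambda(2\tau-1)|^p\,d\tau$ has second derivative at most $p\lambda^{p-2}\le10$. Integrating against $|\hat e|^p$ shows that $\psi(\alpha)=\|x-m+\alpha\hat e\|^p$ also has second derivative at most $10$. Since $\varrho(x)=1$,
$$1\le\tfrac12(\psi(\varepsilon)+\psi(-\varepsilon))\le\psi(0)+5\varepsilon^2\le1-h/2+5\varepsilon^2 .$$
Thus $h\le10\varepsilon^2$.

(ii) Let $a=P(m)$ and $u=(m-a)/h$, so that $\varrho(a+u)=1$. For $\lambda\in(0,1)$, put $y=a+u\,1_{\{\tau\le\lambda^p\}}$. For $v\in A-a$,
$$\|y-a-v\|^p=\lambda^p\|u-v\|^p+(1-\lambda^p)\|v\|^p\ge\lambda^p,$$
with equality only at $v=0$. So $\varrho(y)=\lambda$, and $a$ is the only nearest point. Lemma 7.1 now gives
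$$\|u-\lambda v\|^p+(1-\lambda^p)\|v\|^p\ge1,\qquad v\in A-a .$$

Average this inequality over $v=hu\pm e$. For $p>2$, the function $\|\cdot\|^p$ has a bounded second derivative on bounded sets. Hence, with $K$ depending only on $p$,
$$1\le(1-\lambda h)^p+K\lambda^2\varepsilon^2+(2\varepsilon)^p\le1-\lambda h+K\lambda^2\varepsilon^2+(2\varepsilon)^p .$$
Taking $\lambda=\varepsilon^{(p-2)/2}$, we get $h\le(K+2^p)\varepsilon^{(p+2)/2}$. Lemma 7.2 completes the proof. □

## 8. The splitting problem

*Proof of Theorem 3.4.* If $A\in\mathcal S(\mathfrak B_s)$, then $P$ splits $A+\mathfrak B_r$ for every $r<s$; see also [9, Theorem 4.4].

Conversely, let $a(\cdot)$ split $A+\mathfrak B_r$. Put $D=\{\varrho<r\}$ and take $y\in D\setminus A$. On $\overline D\subset A+\mathfrak B_r$ consider the equation
$$\lambda x+(1-\lambda)a(x)=y,\qquad0<\lambda\le1 .$$
After division by $\lambda$, its left side is a compact perturbation of the identity. The Leray–Schauder degree is $1$ at $\lambda=1$. For small $\lambda$ there are no solutions, because $y\notin A$ and $D$ is bounded. So for some $\lambda\in(0,1)$ there is a solution $x\in\partial D$.

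Then $\|x-a(x)\|=\varrho(x)=r$ and $y\in(a(x),x)$. By strict convexity, $a(x)$ is the unique nearest point to $y$. Proposition 2.2 gives $A\in\mathcal S(\mathfrak B_r)$. The remaining assertions follow from the definition of a rigid norm and from Theorem 3.3. □
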